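# Cost-Efficient Worker Trajectory Planning in Fixed Dimension: A Correction and a Short Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spatial crowdsourcing platform must send workers on round trips that cover all tasks while maximizing the collected quality per unit of distance. The main theorem of Wang and Wu states that, in Euclidean space, an assignment based on a minimum spanning tree (MST) has approximation ratio $1-\epsilon$ for workers of equal quality and $1/\rho-\epsilon$ in general, where $\rho$ is the largest ratio between two qualities. This theorem is false as stated. Even in the plane and with optimal tours, the worst-case ratio of that assignment is exactly $1/(2\rho)$. We then prove that a different algorithm meets both guarantees. For every fixed dimension $d\ge2$ and fixed $\epsilon>0$, with one quality value per worker, it is deterministic, runs in polynomial time, and has ratio $1-\epsilon$ regardless of $\rho$. The proof is self-contained and consists of two lemmas. It needs no grid, random shift or portals, and it cites no approximation scheme.**

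***Index Terms*—Spatial crowdsourcing, worker recruitment, multi-depot routing, approximation scheme.**

## I. Introduction

In spatial crowdsourcing, a task can only be performed by someone who travels to it. Workers differ in the quality of their work, so a platform has to weigh whom it recruits against how far they move. Wang and Wu [1] formalized this as the Cost-efficient Worker Recruitment Problem (CWRP), which maximizes total quality divided by total tour length.

Their algorithm assigns tasks by an MST and then routes each worker separately. Their main result [1, Theorems 3 and 4] claims the ratios $1-\epsilon$ and $1/\rho-\epsilon$ for it. Fig. 1 shows why this cannot be proved. Six tasks lie on a unit grid, and each has a worker at distance $5/6$. All qualities are 1. The MST gives each task to its nearby worker, and no choice of tours can then help. A single trip by the worker $w^*$ is much better.

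```
         w    w    w
         |    |    |
         l    l    l

    w*   l    l    l
         |    |    |
         w    w    w
```

| Schedule | Quality | Length | Ratio |
|---|---|---|---|
| MST assignment | 6 | 10 | 0.60 |
| $w^*$ alone | 6 | $6+\sqrt2$ | 0.81 |

Fig. 1. Tasks (l), workers (w), and the MST assignment.

The claim has two parts: that the guarantees are attainable in polynomial time, and that the MST attains them. We refute the second part and prove the first. Our contributions are as follows:

- With tours at most twice as long as their trees, the MST-based algorithm has ratio $1/(2\rho)$. No method of routing improves this, even in the plane (Theorem 1).
- In any fixed dimension, with one quality value per worker, a single recurrence gives ratio $1-\epsilon$ in polynomial time for each fixed $\epsilon$ (Theorem 2). This implies both guarantees of [1] and removes the dependence on $\rho$.
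- The geometric part of the proof uses one local rerouting move and one geometric series. The dynamic program stores no connectivity information.

## II. Related Works

*a) Multi-Depot Routing:* With equal qualities, the CWRP is the multi-depot Traveling Salesman Problem (TSP). Rathinam et al. [2] obtained a 2-approximation by doubling a minimum rooted forest, and the positive half of Theorem 1 is their argument. Xu et al. [3] showed that the Christofides variant has the tight ratio $2-1/n$ for $n\ge2$ depots, so the weakness of this forest is known in general metrics. Zhao et al. [4] recently reached $1+1/\sqrt2$ with a different forest. These works minimize length only.

*b) Euclidean Approximation Schemes:* We know of no earlier valid proof of the guarantees in [1]. The natural route, at least for equal qualities, is to adapt the scheme of Arora [5] or Mitchell [6], and our proof belongs to that family. Light tours and patching, including paying for patches of earlier patches, come from [5]. Cuts in the middle third come from Arora's first version [7], and dynamic programming over rectangles from [6], [7]. The closest argument is the proximity analysis of Kisfaludi-Bak, Nederlof and Węgrzycki [8], also used in [9]. From it we take the rule of joining a crossing to a nearby earlier one, and the geometric series that bounds the cost. We also use the position labels of Miller, Tucker and Zemlin [10] and Dinkelbach's linearization of a ratio [11].

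The proofs in [5], [8], [9] round the input to a grid, shift a quadtree at random, move crossings to portals, and record how the portals are paired. We omit all four steps, at the price of a larger running time. We also let patching merge the tours of different workers, which makes unequal qualities harmless.

## III. Problem Statement

### A. Network Model

There are $n$ workers $w_1,\dots,w_n$ and $m$ tasks. Together they form a set $P$ of $N=n+m$ points in $\mathbb R^d$, whose positions may coincide. Moving from $u$ to $v$ costs the Euclidean distance $|uv|$. Worker $w_k$ earns quality $q_k>0$ for each task it performs, and $\rho=\max_kq_k/\min_kq_k$. We assume that some task is not at any worker's position, since otherwise zero cost is trivially achievable.

### B. Problem Formulation

A *plan* $X$ is a set of vertex-disjoint directed cycles on $P$ that covers all tasks, where each cycle contains exactly one worker and at least one task. Let $L(X)$ be its total length. Let $Q(X)$ be the sum, over all tasks, of the quality of the worker serving the task. The CWRP is

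$$\max_X\ \operatorname{eff}(X)=Q(X)/L(X).\tag{1}$$

Quality is counted once per task, as in the worked examples and the hardness proof of [1].

## IV. The MST-based Algorithm

The algorithm of [1] joins a dummy node to all workers by edges of length zero, and computes an MST containing these edges. Removing the dummy node leaves a forest with one worker per tree. Each worker then tours the tasks of its tree.

**Theorem 1.** *If each tour is at most twice as long as its tree, as an optimal tour is, the MST-based algorithm has approximation ratio $1/(2\rho)$. For every $\rho\ge1$, no larger ratio holds in the plane, however the tours are chosen.*

*Proof.* Let $X^*$ be an optimal plan. Deleting the last arc of each cycle and adding the dummy edges gives a spanning tree. So the forest has length at most $L(X^*)$, and the tours have total length at most $2L(X^*)$. They collect quality at least $m\min_kq_k\ge Q(X^*)/\rho$. This proves the first claim.

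For the second, let $m\ge4$ be even and $\alpha=1-1/m$. For $i=1,\dots,m/2$, put tasks at $(i,0)$ and $(i,1)$, and workers of quality 1 at $(i,-\alpha)$ and $(i,1+\alpha)$. Put one more worker, of quality $\rho$, at $(0,0)$.

Each task has its own worker at distance $\alpha<1$, and every other point is at distance at least 1 from it. These $m$ edges therefore lie in every MST, and they form the whole forest. The algorithm collects quality $m$ at cost $2\alpha m=2(m-1)$.

The worker at $(0,0)$ can instead go out along the lower row and return along the upper row. This collects $\rho m$ at cost $m+\sqrt2$. The approximation ratio is thus at most

$$\frac{m+\sqrt2}{2\rho(m-1)},$$

which tends to $1/(2\rho)$. □

Hence Theorems 3 and 4 of [1] fail for every $\epsilon<1/(2\rho)$. Their proof applies [5] within each tree, which approximates the best tours *for the MST assignment*. It never shows that this assignment is nearly optimal.

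The counterexample survives two other readings of [1]. First, that paper asks the worker degrees in the MST to sum to at most $2n$, and here they sum to $2n-1$. Second, its Eq. (1), read literally, also awards quality for the return arc. Placing $M$ tasks at each site and letting $M\to\infty$ makes that term negligible and gives the same bound.

## V. Euclidean Space of Fixed Dimension

Sort $P$ along each of the $d$ axes, breaking ties by index. A *box* is a nonempty intersection of $d$ intervals, one from each order, so there are at most $N^{2d}$ boxes. A *hierarchy* is a binary tree of boxes with root $P$ and singleton leaves, in which every internal box is the disjoint union of its two children. A plan is *$r$-light* if there is a hierarchy such that, for each of its boxes, at most $r$ arcs of the plan have exactly one end in that box.

We first show how to compete with all light plans, and then show that some light plan is nearly optimal.

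### A. Dynamic Programming

Fix $\lambda>0$. A *labeled arc* is a tuple $(u,v,k,j)$ with distinct $u,v\in P$, $1\le k\le n$ and $1\le j\le m+1$. It means that the $j$th move of $w_k$ goes from $u$ to $v$. Its *gain* is $q_k-\lambda|uv|$ if $v$ is a task, and $-\lambda|uv|$ otherwise. A set of labeled arcs is

- *legal at a task $v$* if its arcs touching $v$ are exactly two, of the form $(u,v,k,j)$ and $(v,u',k,j+1)$;
- *legal at a worker $w_k$* if no arc touches $w_k$, or exactly two do, of the form $(w_k,u,k,1)$ and $(u',w_k,k,j)$.

A set that is legal everywhere consists of disjoint cycles covering the tasks. On each cycle $k$ is constant, so only the worker $w_k$ can occur. It must occur, because $j$ cannot increase all the way around. Thus these sets are exactly the plans, and the total gain of a plan is $Q-\lambda L$.

A *state* $(S,B)$ consists of a box $S$ and a set $B$ of at most $r$ labeled arcs, each with exactly one end in $S$. Let $opt[\{v\},B]$ be the total gain of the arcs of $B$ that start at $v$ if $B$ is legal at $v$, and $-\infty$ otherwise. For larger boxes, let

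$$opt[S,B]=\max\{\,opt[S_1,B_1]+opt[S_2,B_2]\ :\ S=S_1\sqcup S_2,\ B=B_1\triangle B_2\,\},\tag{2}$$

where the maximum is over pairs of states and $\triangle$ is symmetric difference.

**Lemma 1.** *If an $r$-light plan exists, Eq. 2 yields a plan whose gain is at least that of every $r$-light plan.*

*Proof.* Follow the hierarchy of an $r$-light plan, taking for $B$ its labeled arcs with exactly one end in $S$. These choices are allowed in Eq. 2, so $opt[P,\emptyset]$ is at least the gain of that plan.

Conversely, we claim that every finite entry $opt[S,B]$ comes from a set $Y$ of arcs touching $S$ with three properties. It is legal throughout $S$, its arcs with exactly one end in $S$ form $B$, and its arcs starting in $S$ have total gain $opt[S,B]$. For a singleton, take $Y=B$. In Eq. 2, no arc of $B$ joins $S_1$ and $S_2$, so $B_1$ and $B_2$ contain the same such arcs. The sets $Y_1$ and $Y_2$ therefore agree between $S_1$ and $S_2$, and $Y_1\cup Y_2$ has the three properties. For $S=P$, the set $Y$ is a plan. □

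### B. Light Plans

For $0<\eta\le1$, put

$$K=\lceil72d/\eta\rceil,\qquad r=4d(dK)^{d-1}.\tag{3}$$

**Lemma 2.** *For every plan $X$ there is an $r$-light plan $X'$ with $Q(X')\ge Q(X)$ and $L(X')\le(1+\eta)L(X)$.*

*Proof.* We may assume that the points have distinct coordinates on every axis. Indeed, moving the $i$th point by $i\tau(1,\dots,1)$ for small $\tau>0$ achieves this without changing the $d$ orders. There are finitely many plans, so one $X'$ works for a sequence $\tau\to0$, and hence in the limit.

*(a) Cutting.* We maintain a multigraph $G$ with straight edges, initially $X$ without directions on the vertex set $P$. We also maintain closed axis-parallel *cells*, initially one cube containing $P$. Every vertex belongs to one current cell and lies in it. An edge is either an *inner edge* of the cell to which both ends belong, or a *gate* of length zero between two cells.

Inner edges are ordered, arbitrarily at first. A new edge comes after all existing ones, and the pieces of a subdivided edge keep its rank.

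Suppose a cell $R$ contains at least two points of $P$. Let $\ell_R$ be the length of a longest side, and let $a$ be the axis of that side. For a point $z$ on an inner edge $e$ of $R$, let $\delta_R(e,z)$ be the distance from $z$ to the nearest point that has the same $a$th coordinate and lies on an earlier inner edge of $R$. If there is no such point, let $\delta_R(e,z)=\infty$. These values refer to $G$ just before $R$ is cut.

Cut $R$ into two cells by a hyperplane $x_a=t$ that contains no vertex, with $t$ in the middle third of the side. We choose $t$ in part (c). Each old vertex goes to the cell in which it lies. Then do the following.

1. If an inner edge $e$ of $R$ crosses the hyperplane at $z_e$, subdivide it there by two vertices $z_e^-$ and $z_e^+$, one for each new cell, joined by a gate.
2. Scan the crossing edges from last to first. Suppose $\delta_R(e,z_e)\le\ell_R/K$, with the distance attained at $z_f$ for an earlier edge $f$. Replace each gate $z_e^-z_e^+$ by a new path $z_e^-z_f^-z_f^+z_e^+$, whose middle edge is a gate. If there are now more than two gates $z_f^-z_f^+$, delete two of them.

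These operations keep all degrees even and never disconnect two vertices. A crossing carries at most two gates when it is scanned, so rerouting it adds length at most $4\delta_R(e,z_e)$.

Repeat until every cell contains at most one point of $P$. This terminates, because each cut shrinks a longest side by a factor of at most $2/3$.

*(b) Few edges leave a cell.* The crossings that keep their gates in a cut of $R$ are pairwise more than $\ell_R/K$ apart. The cross-section of $R$ splits into $(dK)^{d-1}$ pieces of diameter at most $\ell_R/K$. Hence each cut leaves at most $2(dK)^{d-1}$ gates, and later cuts do not change them.

Now let $R$ be any cell that ever occurs, and regard the vertices of its descendants as belonging to $R$. An edge of the final graph with exactly one end belonging to $R$ is a gate. It was created in the cut of a proper ancestor of $R$, whose hyperplane meets $R$ and so contains a facet of $R$. Distinct ancestors use distinct hyperplanes, so at most $2d$ of them qualify. Thus there are at most $r$ such edges.

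*(c) Little length is added.* Let $\varphi_R=\delta_R/\ell_R$ where this is at most $1/K$, and let $\varphi_R=0$ elsewhere. The cut at $t$ adds length at most $4\ell_R\sum_e\varphi_R(e,z_e)$, summed over the crossing edges. Choose $t$ so that this is at most its average over the middle third. The finitely many forbidden values do not affect the average. The interval has length $\ell_R/3$, and $|dz_a|\le ds$ along an edge, where $s$ is arc length. So the cut adds at most

$$12\sum_{e\text{ inner in }R}\ \int_e\varphi_R(e,z)\,ds.\tag{4}$$

Fix an initial or added inner edge $e$, and a point $z$ on it that is not a subdivision point. The cells in which a piece of $e$ carries $z$ form a nested chain. Let $R\supsetneq R'$ be two of them that are cut along the same axis. Then $\ell_{R'}\le\frac23\ell_R$. Also $\delta_{R'}(e,z)\ge\delta_R(e,z)$, because every inner edge of $R'$ earlier than $e$ is a piece of an inner edge of $R$ earlier than $e$.

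So, for each axis, $\delta_R/\ell_R$ grows by a factor of at least $3/2$ at each step down the chain. Its values that are at most $1/K$ sum to at most

$$\frac1K\Big(1+\frac23+\frac49+\cdots\Big)=\frac3K.$$

Over all axes, $\sum_R\varphi_R(e,z)\le3d/K$.

Let $A$ be the total added length, which is finite. The initial and added inner edges have total length $L(X)+A$. Summing Eq. 4 over all cuts gives

$$A\le\frac{36d}{K}\big(L(X)+A\big)\le\frac\eta2\big(L(X)+A\big).$$

Therefore $A\le\eta L(X)$.

*(d) Shortcutting.* Take an Euler tour of each component of the final graph that contains a task. Shortcut it, keeping one visit to each task and one visit to a worker of highest quality in that component. Every task is still connected to its original worker, so this gives a plan $X'$ with $Q(X')\ge Q(X)$. By the triangle inequality, $L(X')\le L(X)+A$.

The distinct nonempty sets $P\cap R$ form a hierarchy. The arcs of $X'$ replace edge-disjoint walks of $G$. If an arc has exactly one end in $P\cap R$, its walk uses an edge with exactly one end belonging to $R$. By part (b), $X'$ is $r$-light. □

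### C. Homogeneous and Heterogeneous Quality

With equal qualities, $Q$ is constant and one run of Eq. 2 with $\lambda=1$ suffices. In general, we try a short list of values of $\lambda$.

**Algorithm 1** Box Dynamic Programming

**Input:** The points $P$, the qualities $q_k$, and $\epsilon\in(0,1)$.
**Output:** A plan.

1. Set $\eta=\epsilon/2$ and define $r$ by Eq. 3.
2. List all values $\lambda=(1+\eta)^iq_k/|uv|$, where $1\le k\le n$, the points $u,v\in P$ satisfy $|uv|>0$, and $i$ is an integer with $|i|\le1+\log_{1+\eta}(2m)$.
3. For each $\lambda$, evaluate Eq. 2 in order of increasing $|S|$ and retrieve the plan for $opt[P,\emptyset]$.
4. Return the retrieved plan of largest efficiency.

**Theorem 2.** *Fix $d\ge2$. For every CWRP instance in $\mathbb R^d$ and every $\epsilon\in(0,1)$, Algorithm 1 has approximation ratio $1-\epsilon$ and uses $N^{O(1/\epsilon^{d-1})}$ arithmetic operations on distances and qualities. In particular, it attains $1-\epsilon$ in the homogeneous case and $1/\rho-\epsilon$ in the heterogeneous case.*

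*Proof.* Apply Lemma 2 to an optimal plan $X^*$. This gives an $r$-light plan $X'$ with $\operatorname{eff}(X')\ge\operatorname{eff}(X^*)/(1+\eta)$.

Let $q$ be the highest quality recruited in $X'$, and let $b$ be the length of its longest arc. A plan has at most $2m$ arcs, so $q\le Q(X')\le mq$ and $b\le L(X')\le2mb$. Thus $\operatorname{eff}(X')$ is within a factor $2m$ of $q/b$, and some listed $\lambda$ satisfies

$$\operatorname{eff}(X')/(1+\eta)\le\lambda\le\operatorname{eff}(X').$$

For this $\lambda$, the gain of $X'$ is nonnegative. By Lemma 1, so is the gain of the retrieved plan $X$. Hence

$$\operatorname{eff}(X)\ge\lambda\ge\frac{\operatorname{eff}(X^*)}{(1+\eta)^2}\ge(1-\epsilon)\operatorname{eff}(X^*).$$

There are at most $N^{2d}$ boxes and $N^4$ labeled arcs, hence $N^{O(r)}$ pairs of states. The list has $O(N^3\eta^{-1}\log N)$ values, and $r=O(1/\epsilon^{d-1})$. This gives the running time. □

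For rational input, exact square roots are unnecessary. Running the algorithm with distances rounded up to rationals within a factor $1+\eta$ loses only one more such factor, which a smaller $\eta$ absorbs. The algorithm then takes polynomially many bit operations for fixed $d$ and $\epsilon$.

## VI. Discussion

Qualities enter Lemma 2 only in part (d), where the best worker of a merged component takes over all its tasks. This is why $\rho$ disappears. It is also why Theorem 2 does not cover task-dependent qualities, load limits, or an extra reward per recruited worker.

The exponent of the running time is large, and we make no claim of practical speed. The MST-based algorithm remains a fast alternative, with the guarantee of Theorem 1.

## VII. Conclusion

The main theorem of [1] does not hold for the MST-based algorithm, whose worst-case ratio with optimal tours is $1/(2\rho)$. Its guarantees are nevertheless attainable in every fixed dimension. One rerouting move makes a plan light at small cost, and one recurrence competes with all light plans. Together they give ratio $1-\epsilon$ for both homogeneous and heterogeneous workers.
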